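# Omitted Variable Bias in Nonparametric Instrumental Variable Models: Identified Sets and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and ratio instrumental variable (IV) estimands, omitted variable bias (OVB) is controlled by products of two sensitivity parameters and vanishes when the instrument is randomized. We study IV models with an unknown structural function, measuring the strength of the omitted variable by a chi-square analogue $C^2$ of the partial $R^2$. For bounded conditional moment models with a continuous treatment and no smoothness restriction, we show under regularity conditions that a convex program gives the endpoints of the identified set for every $C>0$. The endpoints do not move if the omitted variable must also be independent of the instrument and have zero partial $R^2$ with the outcome and the treatment. The worst-case bias of a regular mean effect is then of order $C$ rather than $C^2$, and an arbitrarily weak omitted variable can reverse the sign of a quantile effect. Under smoothness and nondegeneracy conditions, the worst-case bias of a regular mean effect has exact order $C\omega(C)$, where $\omega$ is the modulus of continuity of the inverse problem. For regular quantile effects with stability exponent $\beta\in(0,1)$, the bias is $O(C^{\min\{2\beta,\,1+\beta/2\}})$, and some distributions attain this order. For mean effects we also give confidence bounds whose validity requires no convergence rate for an ill-posed problem.

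**Keywords:** Causal inference, Ill-posed inverse problems, Nonparametric instrumental variables, Partial identification, Sensitivity analysis

## 1 Introduction

An IV estimate is only as credible as the list of controls that makes the model valid. Chernozhukov et al. (2026) bound the OVB of linear functionals of a regression. Cinelli and Hazlett (2025) treat linear IV, and Yen (2026) treats ratios of a reduced form to a first stage, such as the local average treatment effect. The bias is governed by products such as $C_\alpha C_Y$ and $C_\alpha C_D$, where $C_\alpha$, $C_Y$ and $C_D$ measure how well the omitted variable predicts the instrument, the outcome and the treatment. Weak omitted variables therefore have second-order effects, and randomizing the instrument removes the bias. This paper asks what replaces these bounds when the structural function is unknown. Both conclusions can fail.

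Let $Y$ be the outcome, $D$ the treatment, $Z$ the instrument, $X$ the observed covariates and $A$ the omitted variable. Write $O=(Y,D,Z,X)$, $W=(Z,X,A)$ and $W_s=(Z,X)$. The long model is a conditional moment restriction (Ai and Chen, 2003) together with a target:

$$E[\rho(Y,D,h(D,X,A))\mid W]=0,\qquad \theta=E_0[m(D,X,h(D,X,A))].\tag{1}$$

The unknown function $h$ takes values in a Borel set $\mathcal U$ of a Euclidean space. The functions $\rho$ and $m$ are known, measurable and bounded, and $\rho$ may be a vector. Under $E_0$, the variable $A$ is redrawn from its law given $X$, independently of $(Y,D,Z)$, as it would be if the treatment were set by an intervention. Omitting $A$ gives the short model

$$E[\rho(Y,D,h_s(D,X))\mid W_s]=0,\qquad \theta_s=E[m(D,X,h_s(D,X))].\tag{2}$$

We assume throughout that (2) has a solution $h_s$. The OVB is $\theta-\theta_s$.

In the examples, $Y\in[0,1]$, $\mathcal U=[0,1]$ and $m(d,x,u)=r(d,x)u$, where $r$ is bounded, nonzero and satisfies $E[r\mid X]=0$. If $r$ is the difference of two densities relative to the law of $D$ given $X$, then $\theta$ compares two treatment policies.

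**Example 1 (Mean effects):** With $\rho=y-u$, (1) is the nonparametric IV regression of Newey and Powell (2003).

**Example 2 (Conditional Wald ratio):** If $D$ and $Z$ are binary in Example 1, a suitable $r$ gives $\theta=E[h(1,X,A)-h(0,X,A)]$. This is the average conditional Wald ratio, which identifies the average treatment effect under the conditions of Wang and Tchetgen Tchetgen (2018).

**Example 3 (Quantile effects):** With $\rho=1\{y\le u\}-\tau$, $\tau\in(0,1)$ and $Y>0$, (1) is the nonparametric IV quantile model of Chernozhukov, Imbens and Newey (2007). Here $\theta$ averages effects on the conditional $\tau$-quantile.

Theorem 1 finds the endpoints of the identified set when $D$ is continuous, $h$ is restricted only in its range, and a regularity condition holds. Theorem 2 makes the answer explicit for mean effects. Theorem 3 allows smoothness restrictions and any type of treatment. Under nondegeneracy conditions, it shows that a regular mean effect has second-order bias if and only if the inverse problem is well posed. Theorem 4 treats quantile effects, and Theorem 5 treats inference on mean effects. Sharpness is always relative to (1) and the stated restrictions on $h$.

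The closest work on nonparametric IV is Deaner (2019), who bounds the bias caused by a violation of the short moment restriction of a given size. We start instead from the strength of the omitted variable, and ill-posedness then matters even for regular functionals. Picchetti (2026) and Olivas-Martinez and Tchetgen Tchetgen (2026) give IV sensitivity bounds for binary treatments under other sensitivity models.

Section 2 presents the identification results, Section 3 covers inference, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Sensitivity Parameters

The law $P$ of $O$ is fixed. A *long model* is a joint law of $(O,A)$ with marginal $P$, together with a function $h$ satisfying (1). All variables are standard Borel.

We take $A$ independent of $X$. This is a normalization: any $A$ is a function of $X$ and a uniform variable that is independent of $X$ and is also independent of $O$ given $(X,A)$. The normalization preserves restrictions placed on $d\mapsto h(d,x,a)$ for each $(x,a)$.

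Let $L$ be the density of the law of $(O,A)$ relative to its law under $E_0$, and let $L_{DZ}$ be the corresponding density of $(D,Z,X,A)$. Define

$$C_O^2=E_0[(L-1)^2],\qquad C_{DZ}^2=E_0[(L_{DZ}-1)^2]\le C_O^2,$$

with the value $\infty$ if the density does not exist. For binary $A$, these are the nonparametric $R^2$ of $A$ on $O$ and on $(D,Z,X)$. As in Yen (2026), we also use

$$C_Y^2=E[(g_Y-g_{Ys})^2]/\sigma_Y^2,$$

where $g_Y=E[Y\mid W]$, $g_{Ys}=E[Y\mid W_s]$ and $\sigma_Y^2=E[(Y-g_{Ys})^2]$. The parameter $C_D$ is defined in the same way, and $C_\alpha=0$ whenever $A$ is independent of $W_s$.

We write $\|\cdot\|$ for the $L^2(P)$ norm and $Tf=E[f(D,X)\mid W_s]$ for the first-stage operator. The letters $c$ and $K$ denote positive constants.

### 2.2 The Identified Set with a Continuous Treatment

Let $\Theta(C)$ be the set of values of $\theta$ over all long models with $C_O\le C$.

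To see whether the usual sensitivity parameters add information, fix a bounded vector $\varphi(Y,D)$ with first coordinate $1$. We require the eigenvalues of $E[\varphi\varphi^\top\mid W_s]$ to be bounded away from zero. Call $A$ *balanced* if it takes finitely many values, is independent of $W_s$, and satisfies $E[\varphi\mid W]=E[\varphi\mid W_s]$. With $\varphi=(1,Y,D)$, a balanced variable has

$$C_\alpha=C_Y=C_D=0.$$

Let $\Theta_0(C)\subseteq\Theta(C)$ be the values generated by balanced variables.

Next consider pairs of probability kernels $Q_0(\cdot\mid D,X)$ and $Q(\cdot\mid O)$ on $\mathcal U$ such that

$$E\Big[\int\rho(Y,D,u)\,Q(du\mid O)\Bigm| W_s\Big]=0,\qquad E\big[\chi^2\big(Q(\cdot\mid O)\,\|\,Q_0(\cdot\mid D,X)\big)\big]\le C^2.\tag{3}$$

Let $\Theta^*(C)$ be the set of values of $E[\int m(D,X,u)\,Q_0(du\mid D,X)]$ subject to (3), with endpoints $\theta^-(C)$ and $\theta^+(C)$. These endpoints solve a convex program in which $A$ does not appear.

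**Assumption 1.**

(a) The conditional laws $P_w$ of $(Y,D)$ given $W_s=w$ form a totally bounded set in total variation, and $D$ has no atoms under any $P_w$.

(b) There are $u_1,\dots,u_I\in\mathcal U$ and $c>0$ such that, for every $w$, the convex hull of the vectors $\bar\rho_i(w)=E[\rho(Y,D,u_i)\mid W_s=w]$ contains the ball of radius $c$ around zero.

Total boundedness holds if $W_s$ has compact support and $P_w$ is continuous in $w$ in total variation. Part (b) is automatic in Example 3. In Example 1 it says that $g_{Ys}$ is bounded away from $0$ and $1$.

**Theorem 1.** *For every $C>0$, the sets $\Theta_0(C)\subseteq\Theta(C)\subseteq\Theta^*(C)$ are intervals. Under Assumption 1, all three have the same endpoints.*

Thus randomizing the instrument does not shorten the identified set. Neither does setting $C_Y$ and $C_D$ to zero, whenever $\varphi=(1,Y,D)$ is admissible.

Program (3) imposes the moment restriction only on average over $A$, whereas (1) imposes it at each value of $A$. The proof closes this gap by cycling the values of $A$ across fine cells of the treatment space. The device is related to the chattering lemma of optimal control (Warga, 1972). Fine partitions also underlie the nontestability results of Canay, Santos and Shaikh (2013) and Gunsilius (2021). Here we must in addition reproduce $P$ exactly, satisfy every restriction exactly, and preserve the strength of $A$.

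### 2.3 Mean Effects without Smoothness

Let $\chi(\mu,p)=(\mu-p)^2/\{p(1-p)\}$, with $0/0=0$. This is the chi-square divergence between two Bernoulli laws. Let $\mathcal F(C)$ be the set of functions $p(D,X)\in[0,1]$ for which some $\mu(D,Z,X)\in[0,1]$ satisfies

$$E[Y-\mu\mid W_s]=0,\qquad E[\chi(\mu,p)]\le C^2.\tag{4}$$

Put $b_p=E[Y-p\mid W_s]$ and $v_p=E[p(1-p)\mid W_s]$.

Following the range condition of Severini and Tripathi (2012), call the effect *regular* if some square-integrable $q(W_s)$ solves

$$E[q(W_s)\mid D,X]=r(D,X).\tag{5}$$

Let $S^2$ be the infimum of $E[q^2h_s(1-h_s)]$ over such $q$, with $S=\infty$ if there is none.

**Theorem 2.** *Consider Example 1.*

1. *We have $\Theta^*(C)=\{E[rp]:p\in\mathcal F(C)\}$, and this set contains $\theta$ whenever $C_{DZ}\le C$. Every $p\in\mathcal F(C)$ satisfies*
$$E[b_p^2/v_p]\le C^2.\tag{6}$$
*Conversely, (6) and $|b_p|\le v_p$ imply $p\in\mathcal F(C)$.*
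2. *If $h_s$ is the only $[0,1]$-valued solution of (2) and is bounded away from $0$ and $1$, then $S\in(0,\infty]$ and*
$$\lim_{C\downarrow0}\frac{\theta^\pm(C)-\theta_s}{C}=\pm S.$$
3. *Suppose that Assumption 1 holds, $Y$ is binary, and $C^2>E[\operatorname{Var}(g_{Ys}\mid X)/\operatorname{Var}(Y\mid X)]$. Then $\Theta_0(C)$ contains a neighborhood of zero.*

The left side of (6) is a population criterion of Anderson–Rubin type. Under Assumption 1, point 2 says that the worst-case bias of a regular effect is first order, with slope $S$.

Without covariates, the threshold in point 3 is the $R^2$ of the reduced form. If the instrument explains 0.1% of the variance of a binary outcome, a balanced variable with $C_O^2$ just above 0.1% can reverse the sign of the effect.

The range restriction on $h$ cannot be dropped. Take $\mathcal U=[-R,R]$ and kernels on $\{-R,R\}$ with means $p$ and $g_{Ys}$. Any bounded $p$ then costs $O(R^{-2})$ in (3). Under Assumption 1(a), the identified sets therefore fill the real line as $R\to\infty$.

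### 2.4 Mean Effects under Smoothness Restrictions

The extremal functions behind Theorem 1 oscillate rapidly in $d$. We now require $h(\cdot,\cdot,a)\in\mathcal H$ for every $a$, where $\mathcal H$ is a class of $[0,1]$-valued functions. The treatment may be discrete or continuous.

Let $B(C_1,C_2)$ be the supremum of $|\theta-\theta_s|$ over such long models with $C_{DZ}\le C_1$ and $C_Y\le C_2$. Let $B(C)$ be the supremum under $C_O\le C$.

**Assumption 2.** For some $c>0$, $h_s+c\mathcal B\subseteq\mathcal H\subseteq h_s+\mathcal B$. The set $\mathcal B$ is convex and symmetric, its members are bounded by one, and it is closed under multiplication by functions of $x$ bounded by one.

This covers, for example, the $[0,1]$-valued members of a Hölder ball in $d$ when $h_s$ lies uniformly in the interior of that class.

**Assumption 3.** For some $c>0$, almost surely:

(a) $P(D\in\cdot\mid Z,X)\ge c\,P(D\in\cdot\mid X)$;

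(b) $E[\operatorname{Var}(Y\mid D,W_s)\mid W_s]\ge c$;

(c) $E[rf_0\mid X]\ge c$ for some $f_0\in\mathcal B$.

The usual modulus of continuity of the inverse problem (see Chen and Reiss, 2011, and Freyberger, 2017) is

$$\omega(t)=\sup\{\|\eta\|:\eta\in\mathcal B,\ \|T\eta\|\le t\}.$$

We also need a weighted version. With $\Pi$ ranging over finitely supported distributions on $\mathcal B$, let

$$\Omega(t)^2=\sup_\Pi\Big\{\int E[q^2\eta^2]\,d\Pi:\ \int\|T\eta\|^2\,d\Pi\le t^2\Big\}.$$

Neither modulus involves the omitted variable.

**Theorem 3.** *Consider Example 1 under Assumption 2, and suppose that (5) has a bounded solution $q$.*

1. *Every long model with $C_{DZ}<\infty$ satisfies*
$$\theta-\theta_s=-E_0[(L_{DZ}-1)\,q\,(h-h_s)],\qquad |\theta-\theta_s|\le C_{DZ}\,\Omega(\sigma_YC_Y+2C_{DZ}).\tag{7}$$
2. *Under Assumption 3, uniformly over $0<C_1\le C_2\le1$ and $0<C\le1$,*
$$B(C_1,C_2)\asymp C_1\,\omega(C_2),\qquad B(C)\asymp C\,\omega(C).$$
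*A binary $A$ independent of $W_s$ attains these orders. In particular, $B(C)=O(C^2)$ if and only if $\|\eta\|\le K\|T\eta\|$ on $\mathcal B$ for some $K$.*
3. *In addition to Assumption 3, suppose that there are no covariates, $\mathcal H=h_s+\mathcal B$, $(D,Z)$ has a continuous positive density on a compact box, and $T(\operatorname{span}\mathcal B)$ is dense in $L^2(Z)$. Then, as $C_2\to0$ and $C_1/C_2\to0$,*
$$B(C_1,C_2)=(1+o(1))\,C_1\,\Omega(\sigma_YC_2).$$

The identity in (7) plays the role of the bias formula of Chernozhukov et al. (2026). Wang and Tchetgen Tchetgen (2018) give a related covariance formula for Example 2.

The factor $C_Y$ of the product bound becomes $\omega(C_Y)$, because a small change in the reduced form can hide a much larger change in $h$. If $\omega(t)\asymp t^\beta$, the bias has order $C^{1+\beta}$. If $\omega$ is logarithmic, smoothness improves on first order by only a logarithmic factor. If $T$ is compact and $\mathcal B$ is infinite dimensional, the bias is never second order.

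In Example 2, with overlap and a first stage bounded away from zero, $\omega(t)\asymp t$. The bias in point 2 then has order $C_1C_2$, and randomizing the instrument does not remove it.

### 2.5 Quantile Effects

In Example 3, write $M(h)=P(Y\le h(D,X)\mid W_s)-\tau$.

**Assumption 4.**

(a) $Y$ has a conditional density $f(y\mid D,W_s)$ that is uniformly bounded and uniformly Lipschitz in $y\in[0,1]$.

(b) Some bounded $q$ solves $E[q(W_s)f(h_s\mid D,W_s)\mid D,X]=r$.

(c) For some $\beta\in(0,1]$, $\|h-h_s\|\le K\|M(h)\|^\beta$ for all $h\in\mathcal H$.

Part (b) is the regularity condition for this model, and part (c) defines the stability exponent.

**Theorem 4.** *Consider Example 3.*

1. *Under Assumption 1(a), with $h$ restricted only to $[0,1]$, the interval $\Theta_0(C)$ contains $\theta_s$ and a neighborhood of zero for every $C>0$.*
2. *Under Assumption 4, $B(C)=O(C^{2\beta}+C^{1+\beta/2})$.*
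3. *For every $\beta\in(0,1)$, there are $P$, $\mathcal H$ and $r$ satisfying Assumption 4 for which $B(C)\asymp C^{2\beta}+C^{1+\beta/2}$ as $C\to0$. A binary $A$ independent of $Z$ attains this order.*

The term $C^{2\beta}$ comes from the curvature of the moment condition, which is also the obstacle to local identification in Chen et al. (2014). The term $C^{1+\beta/2}$ comes from the jump in $\rho$. The two terms exchange roles at $\beta=2/3$. For $\beta<1/2$, the bias can be of larger order than $C$ itself.

## 3 Estimation and Inference for the OVB Bound

We give an upper confidence bound for $\theta^+(C)$ in Example 1. Replacing $r$ by $-r$ gives the lower bound. As in Dorn, Guo and Kallus (2025) and Ji, Lei and Spector (2023), weak duality protects against a poorly estimated multiplier. Christensen and Connault (2023) use related divergence duals for parametric structural models.

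For a bounded function $q(W_s)$, a number $\kappa>0$ and a function $p(D,X)\in[0,1]$, define

$$\psi(O;q,\kappa,p)=qY+rp+\kappa C^2+\max_{\mu\in[0,1]}\{-q\mu-\kappa\chi(\mu,p)\},\qquad \Psi(q,\kappa)=\sup_pE[\psi].$$

Here $q$ need not solve (5). When $|q|\le2\kappa$, the score simplifies to

$$\psi=qY+(r-q)p+\frac{q^2p(1-p)}{4\kappa}+\kappa C^2.\tag{8}$$

We treat $r$ as known. Fit $(\hat q,\hat\kappa,\hat p)$ on a training sample, and let $\hat\psi$ be the fitted score. Let $\hat\theta^+$ and $\hat\sigma$ be its mean and standard deviation in an independent i.i.d. sample of size $n$. Moments of $\hat\psi$ are conditional on the training sample.

**Theorem 5.** *Consider Example 1 with $C>0$.*

1. *We have $\theta^+(C)=\inf_{q,\kappa}\Psi(q,\kappa)$.*
2. *Suppose that $\hat q$ and $\hat\kappa$ are uniformly bounded, $\operatorname{Var}(\hat\psi)$ is bounded away from zero, and $R_n:=\Psi(\hat q,\hat\kappa)-E[\hat\psi]=o_P(n^{-1/2})$. Then, for $\alpha_0\in(0,1)$,*
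$$\liminf_{n\to\infty}P\big(\theta^+(C)\le\hat\theta^++\Phi^{-1}(1-\alpha_0)\,\hat\sigma/\sqrt n\big)\ge1-\alpha_0.$$
*If also $\Psi(\hat q,\hat\kappa)-\theta^+(C)=o_P(n^{-1/2})$, then $\sqrt n(\hat\theta^+-\theta^+(C))/\hat\sigma$ is asymptotically standard normal.*
3. *Suppose that $|\hat q|\le2\hat\kappa$ and that $\hat\kappa$ is bounded away from zero and infinity. For $j=1,2$, let $\hat e_j$ estimate $e_j=E[\hat q^{\,j}\mid D,X]$ with $L^2$ error $o_P(n^{-1/4})$, and let $\hat e_2$ be bounded away from zero. If $\hat p$ is $\frac12+2\hat\kappa(r-\hat e_1)/\hat e_2$ truncated to $[0,1]$, then $R_n=o_P(n^{-1/2})$.*

In the setting of point 3, coverage needs rates for only two ordinary regressions. It does not need completeness, a strong instrument, a regular effect or a consistent $\hat q$. A poor choice of $\hat q$ makes the bound conservative.

## 4 Conclusion

The product bounds for ratio estimands do not extend in general to IV models with an unknown structural function. With a continuous treatment, a range restriction and Assumption 1, program (3) gives the endpoints of the identified set, and a randomized instrument does not improve them. Under the conditions of Theorem 3, the degree of ill-posedness determines the order of the bias, even for regular effects.

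Two results are less complete than the others. Under smoothness, we obtain the exact constant only in the regime of Theorem 3(3). The quantile rate is shown to be attained by a family of distributions rather than by every distribution.

## Appendix: Proof of Theorems

Long models can be mixed by adding to $A$ an independent label that selects one of them. This averages $\theta$, $C_O^2$, $C_{DZ}^2$ and $C_Y^2$, and finite mixtures preserve balance.

### A.1 Proof of Theorem 1

Mixing shows that $\Theta_0(C)$ and $\Theta(C)$ are intervals. Joint convexity of $\chi^2$ shows the same for $\Theta^*(C)$.

Given a long model, let $Q_0(\cdot\mid d,x)$ be the law of $h(d,x,A)$ under the marginal law of $A$. Let $Q(\cdot\mid o)$ be its law given $O=o$. Iterated expectations give the first condition in (3), and the data processing inequality gives the second. Hence $\Theta(C)\subseteq\Theta^*(C)$.

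It remains to approximate each point of $\Theta^*(C)$ by points of $\Theta_0(C)$. We call the expected divergence the *cost*. Mixing both kernels with a small point mass at $h_s$, we may assume that the cost is strictly below $C^2$. Scale $\rho$ so that $|\rho|\le1$; then $c\le1$ in Assumption 1(b).

**Step 1: reduction to finitely many labels.** Represent $Q_0(\cdot\mid d,x)$ as the law of a measurable function $h(d,x,a)$ with $a$ uniform on $[0,1]$. Let $\Lambda(o,a)$ be the density $dQ/dQ_0$ evaluated at $h(d,x,a)$. Draw $a_1,a_2,\dots$ independently and uniformly. For $j\le n_0$, set

$$h_j=h(\cdot,a_j),\qquad \Lambda_j=\Lambda(\cdot,a_j),\qquad \bar\Lambda=n_0^{-1}\sum_j\Lambda_j.$$

Define the weights $\ell_j=\Lambda_j/\bar\Lambda$ where $\bar\Lambda\ge1/2$, and $\ell_j=1$ elsewhere. They average to one at every $o$.

By the strong law and Fubini's theorem, almost every sequence $(a_j)$ has three properties as $n_0\to\infty$:

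- The value $n_0^{-1}\sum_jE[m(D,X,h_j)]$ tends to the original value.
- The moment $e(w)=n_0^{-1}\sum_jE[\ell_j\rho(Y,D,h_j)\mid W_s=w]$ tends to zero in $L^1$.
- The cost $n_0^{-1}\sum_jE[(\ell_j-1)^2]$ tends to the original cost.

The first two use bounded convergence. The third uses domination by $1+4n_0^{-1}\sum_j\Lambda_j^2$, which converges almost surely and in mean. Fix such a sequence.

For $|e|\le c/2$, Assumption 1(b) gives a measurable probability vector $\pi(w,e)$ with entries at least $c/(4I)$ and $\sum_i\pi_i\bar\rho_i(w)=-e$. To construct it, spread mass $c/4$ uniformly. The remaining mass must average to a point of norm at most $c$, and we take the representation of least norm.

Now take $n_0=kIn_1$ with $n_1\ge2$. For each $i$, add $n_1$ *reserve* labels with $h_j\equiv u_i$. There are $n=(k+1)In_1$ labels in total.

- On $G=\{w:k|e(w)|\le c/2\}$, keep the old weights and give each reserve label of type $i$ the weight $I\pi_i(w,ke(w))$.
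- Off $G$, use the *fallback* weights $\ell_j^0(w)$. These are zero on the old labels and $(k+1)I\pi_i(w,0)$ on reserve labels of type $i$. They are defined for every $w$.

Continue to write $\ell_j$ for the resulting weights. Both $\ell$ and $\ell^0$ are at least $c/4$ on reserve labels, and both satisfy

$$\frac1n\sum_j\ell_j=1,\qquad \frac1n\sum_jE[\ell_j\rho(Y,D,h_j)\mid W_s]=0.\tag{9}$$

The value has changed by $O(1/k)$. The cost has risen by at most $I^2/(k+1)+(k+1)^2I^2P(G^c)$. Choosing $k$ large and then $n_1$ large, the value is as close to the original as we wish and the cost is below $C^2$.

From now on $n$ is fixed. Index the labels by $\mathbb Z_n$, so that $2i-1$ and $2i$ are reserve labels of type $i$.

**Step 2: cycling the labels.** By Assumption 1(a), a mixture $\bar P$ of a countable dense subfamily of the $P_w$ dominates every $P_w$, and $D$ has no atoms under $\bar P$. Choose a measurable $\upsilon$ such that $\upsilon(D)$ is uniform on $[0,1]$ under $\bar P$, and put $J_N(d)=\lfloor N\upsilon(d)\rfloor \bmod n$.

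The functions $1\{\lfloor Nv\rfloor\equiv j\}$ converge to $1/n$ against every integrable function on $[0,1]$. Hence, for every bounded $F(Y,D)$ and every $w$,

$$E[1\{J_N(D)=j\}F\mid W_s=w]\to n^{-1}E[F\mid W_s=w].\tag{10}$$

For a fixed $F$, total boundedness makes this convergence uniform in $w$.

For $a\in\mathbb Z_n$, define

$$h^a(d,x)=h_{a+J_N(d)}(d,x),\qquad \tilde L_a(o)=\ell_{a+J_N(d)}(o).$$

At each $o$ this only permutes the labels, so the value and the cost are unchanged. Let $\varepsilon_N(w)$ be the vector whose block $a$ is

$$\Big(E[(\tilde L_a-1)\varphi\mid w],\ E[\tilde L_a\,\rho(Y,D,h^a)\mid w]\Big).$$

It lies in the finite-dimensional space $V=\{(v_a,t_a)_a:\sum_av_a=0\}$. By (9) and (10), $\varepsilon_N(w)\to0$ for each $w$.

Let $\varepsilon_N^0(w)$ be the same vector computed from the fallback weights. It tends to zero uniformly in $w$, because it involves only the fixed functions $\varphi$ and $\rho(\cdot,\cdot,u_i)$, with bounded coefficients.

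**Step 3: exact correction.** We perturb the weights by linear combinations of finitely many directions $(\Delta_a)_a$:

- (I) For each $b\in\mathbb Z_n$, each $i$ and each coordinate $\varphi_l$, take $\Delta_b=-\Delta_{b+1}=\varphi_l\,1\{b+J_N=2i-1\}$, with all other entries zero.
- (II) For each $i$, take $\Delta_a=1\{a+J_N=2i-1\}-1\{a+J_N=1\}$ for all $a$.

Each direction is bounded, sums to zero over $a$, and changes only reserve weights. Let $\Gamma_N(w)$ be the linear map from the coefficients to the resulting change in the error vector. Its range lies in $V$. By (10), it converges uniformly in $w$ to a map $\Gamma(w)$.

We claim that $\Gamma(w)$ maps onto $V$ with a uniformly bounded right inverse. In the limit, direction (I) transfers the vector

$$n^{-1}\big(E[\varphi\varphi_l\mid w],\ E[\rho(Y,D,u_i)\varphi_l\mid w]\big)$$

from block $b+1$ to block $b$. Taking $l=1$ and differencing over $i$ gives $n^{-1}(0,\bar\rho_i-\bar\rho_1)$. By Assumption 1(b), these vectors generate any second component with uniformly bounded coefficients. The eigenvalue condition on $\varphi$ then lets us generate any first component.

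Directions (I) therefore generate every vector whose blocks sum to zero. Direction (II) adds $n^{-1}(0,\bar\rho_i-\bar\rho_1)$ to every block, which supplies the rest of $V$. This proves the claim.

For large $N$, the map $\Gamma_N(w)$ is then also onto $V$, and its Moore–Penrose inverse is measurable and uniformly bounded. So there is $\varepsilon_0>0$ such that any error of norm $\varepsilon\le\varepsilon_0$ is cancelled by a perturbation of supremum norm at most $K\varepsilon\le c/4$.

Where $|\varepsilon_N(w)|\le\varepsilon_0$, correct $\tilde L$. Elsewhere, correct the cycled fallback weights, which is possible for all $w$ once $N$ is large. The corrected weights satisfy

$$L_a\ge0,\qquad \frac1n\sum_aL_a=1,\qquad E[(L_a-1)\varphi\mid W_s]=0,\qquad E[L_a\,\rho(Y,D,h^a)\mid W_s]=0.$$

Set $P(A=a\mid O)=L_a/n$. This defines a long model with a balanced $A$ and the value obtained in Step 1.

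For each $w$, the weights $\tilde L$ are eventually used and their correction tends to zero. Since $0\le L_a\le n$, bounded convergence shows that $C_O^2$ tends to the cost in Step 1. That cost is below $C^2$. ∎

### A.2 Proof of Theorem 2

**Point 1.** Let $p$ and $\mu$ be the means of $Q_0$ and $Q$. A law on $[0,1]$ with mean $p$ has variance at most $p(1-p)$, so Cauchy–Schwarz gives $\chi(\mu,p)\le\chi^2(Q\|Q_0)$. Averaging $\mu$ over $Y$ given $(D,W_s)$ preserves the moment condition and does not raise the cost. This yields (4). Conversely, Bernoulli kernels turn (4) into (3).

The same inequality, with $Q$ the law of $h$ given $(D,W_s)$, shows that $C_{DZ}\le C$ suffices.

Since $b_p=E[\mu-p\mid W_s]$, conditional Cauchy–Schwarz gives (6). If $|b_p|\le v_p$, then $\mu=p+p(1-p)b_p/v_p$ lies in $[0,1]$, satisfies the moment condition, and has cost $E[b_p^2/v_p]$.

**Point 2.** Write $v_s=v_{h_s}$, which is bounded away from zero, and let

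$$S_*=\sup\{E[rf]:f\text{ bounded},\ E[(Tf)^2/v_s]\le1\}.$$

Then $S_*>0$ because $r\ne0$, and $S_*\le S$ by Cauchy–Schwarz. If $S_*<\infty$, the functional $Tf\mapsto E[rf]$ is well defined and bounded. The Riesz theorem then gives a solution $q$ of (5) with $E[q^2v_s]=S_*^2$. Hence $S=S_*$.

For the lower bound, take a feasible $f$, a number $\epsilon\in(0,1)$, and $p=h_s+(1-\epsilon)Cf$. As $C\to0$, we have $v_p\to v_s$ and $b_p\to0$ uniformly. By point 1, $p\in\mathcal F(C)$ for small $C$. Thus $\liminf(\theta^+(C)-\theta_s)/C\ge S$.

For the upper bound, suppose that $S<\infty$ and take $p_C\in\mathcal F(C)$. By (5) and (6),

$$|E[rp_C]-\theta_s|=|E[q\,b_{p_C}]|\le C\,\{E[q^2p_C(1-p_C)]\}^{1/2}.$$

Since $\|b_{p_C}\|\le C/2$, every weak limit point of $p_C$ solves (2). Hence $p_C\to h_s$ weakly. The functions are uniformly bounded, so the convergence holds against every integrable function. The inequality

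$$p(1-p)\le h_s(1-h_s)+(1-2h_s)(p-h_s)$$

now gives $\limsup E[q^2p_C(1-p_C)]\le S^2$. The lower endpoint is symmetric.

**Point 3.** Take $\mu=g_{Ys}$ and $p=E[Y\mid X]+\epsilon\operatorname{sgn}(r)$. At $\epsilon=0$, the cost equals the stated threshold. It is continuous at $\epsilon=0$ because $g_{Ys}$ is bounded away from $0$ and $1$. The value is $\epsilon E|r|$, so zero is interior to $\Theta^*(C)$. Apply Theorem 1. ∎

### A.3 Proof of Theorem 3

Rescaling $\eta$ shows that $\omega(t)/t$ and $\Omega(t)/t$ are nonincreasing. It also shows that $\|\eta\|\le\omega(t)\max\{1,\|T\eta\|/t\}$ on $\mathcal B$. Therefore

$$\Omega(t)\le\sqrt2\,\|q\|_\infty\,\omega(t).\tag{11}$$

**Point 1.** Let $\eta=h-h_s$. By (5), $\theta-\theta_s=E_0[q\eta]$. By (1) and (2), $E_0[L_{DZ}\,q\eta]=E[qY]-E[qY]=0$. Subtracting gives the identity, and hence

$$|\theta-\theta_s|\le C_{DZ}\{E_0[q^2\eta^2]\}^{1/2}.$$

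Put $L_Z=E_0[L_{DZ}\mid W]$ and $\zeta^2=E_0[(L_{DZ}-1)^2\mid W]$. Restriction (1) gives

$$L_Z(g_Y-g_{Ys})=T\eta+E_0[(L_{DZ}-1)(h-g_{Ys})\mid W].$$

The functions $h$, $g_Y$ and $g_{Ys}$ lie in $[0,1]$, and $|L_Z-\sqrt{L_Z}|\le|L_Z-1|\le\zeta$. Thus

$$|T\eta|\le\sqrt{L_Z}\,|g_Y-g_{Ys}|+2\zeta,\qquad \{E_0[(T\eta)^2]\}^{1/2}\le\sigma_YC_Y+2C_{DZ}.$$

The pair $(E_0[q^2\eta^2],E_0[(T\eta)^2])$ is the mean over $A$ of a random point in the plane. It is therefore a finite convex combination of such points, and the definition of $\Omega$ gives (7).

**A construction for the lower bounds.** Let $g$ and $\eta$ be functions with $h_\pm=h_s+g\pm\eta\in\mathcal H$. Put $V_\eta=\operatorname{Var}(\eta\mid W_s)$, and suppose that $Tg=0$ wherever $V_\eta=0$. Define

$$\delta_1=-\frac{(Tg)(\eta-T\eta)}{V_\eta},\qquad \xi=\frac{Y-E[Y\mid D,W_s]}{E[\operatorname{Var}(Y\mid D,W_s)\mid W_s]},$$

$$\delta=\delta_1+\big\{T\eta-E[\delta_1(Y-h_s-g)\mid W_s]\big\}\,\xi.$$

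Direct calculation gives

$$E[\delta\mid W_s]=0,\qquad E[\delta\eta\mid W_s]=-Tg,\qquad E[\delta(Y-h_s-g)\mid W_s]=T\eta.$$

Hence $E[(1\pm\delta)(Y-h_\pm)\mid W_s]=0$. If $|\delta|\le1$, then $P(A=\pm1\mid O)=(1\pm\delta)/2$ defines a long model with $A$ independent of $W_s$. It satisfies

$$\theta-\theta_s=E[rg],\qquad C_{DZ}^2=\|\delta_1\|^2=E\Big[\frac{(Tg)^2}{V_\eta}\Big],\qquad \sigma_YC_Y\le\|T\eta\|+\|\delta_1\|,\qquad C_O=\|\delta\|.\tag{12}$$

With $c$ from Assumption 3(b), we also have, in both the $L^2$ norm and the supremum norm,

$$\|\delta\|\le\|\delta_1\|+(\|T\eta\|+\|\delta_1\|)/c.\tag{13}$$

**Point 2.** The upper bound on $B(C_1,C_2)$ follows from (7) and (11). Under $C_O\le C$, restriction (1) gives $T\eta=E_0[(L-1)(Y-h)\mid W]$ for $\eta=h-h_s$. Hence $E_0[(T\eta)^2]\le C^2$ and $B(C)\le C\,\Omega(C)$.

For the lower bounds, note that $\operatorname{Var}(f_0\mid X)$ is bounded away from zero, by Assumption 3(c) and $E[r\mid X]=0$. In particular $\omega(C_2)\ge C_2\|f_0\|\gtrsim C_2$.

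We choose $\eta_0\in\mathcal B$ with $\|T\eta_0\|\le C_2$ such that, writing $s^2(X)=\operatorname{Var}(\eta_0\mid X)$ and $\bar s^2=E[s^2(X)]$,

$$\bar s\gtrsim\omega(C_2)\gtrsim C_1.$$

If $\omega(C_2)\ge2C_2$, take $\|\eta_0\|^2\ge\omega(C_2)^2/2$ and use $\|E[\eta_0\mid X]\|\le\|T\eta_0\|$. Otherwise take $\eta_0=C_2f_0$.

Apply the construction with $\eta=\epsilon\eta_0$ and $g=\epsilon^2C_1s^2(X)f_0/\bar s$. Assumption 3(a) gives $V_{\eta_0}\ge c\,s^2(X)$. It follows that

$$\|\delta_1\|_\infty\le K\epsilon C_1/\bar s\le K'\epsilon,\qquad \|\delta_1\|\le K\epsilon C_1,\qquad g\pm\eta\in(\epsilon+K\epsilon^2)\mathcal B.$$

Fix $\epsilon$ small, independently of $C_1$ and $C_2$. By (12) and (13), the model is admissible and has $C_{DZ}\le C_1$, $C_Y\le C_2$ and $C_O\le C_2$. Its bias is at least $c\epsilon^2C_1\bar s\gtrsim C_1\omega(C_2)$. Taking $C_1=C_2$ gives the lower bound on $B(C)$.

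Finally, $\omega(t)=O(t)$ is equivalent to $\|\eta\|\le K\|T\eta\|$ on $\mathcal B$.

**Point 3.** Put $t=\sigma_YC_2$. The upper bound follows from (7), because $\Omega(t+2C_1)\le(1+2C_1/t)\Omega(t)$.

The operator $T$ is compact and $\operatorname{span}\mathcal B$ is infinite dimensional, so $\omega(t)/t\to\infty$. The positive density keeps $E[q^2\mid D]$ away from zero, so $\Omega(t)/t\to\infty$ as well.

Fix a small $\epsilon>0$. Choose a finitely supported $\Pi$ on $(1-\epsilon)\mathcal B$ with

$$\int\|T\eta\|^2d\Pi\le(1-\epsilon)^2t^2,\qquad \int E[q^2\eta^2]\,d\Pi\ge(1-\epsilon)^3\Omega(t)^2.$$

The family $T\mathcal B$ is equicontinuous. Hence any $\eta$ with $\|T\eta\|_\infty>c/2$, for $c$ as in (13), has $\|T\eta\|$ bounded away from zero. Such $\eta$ have $\Pi$-mass $O(t^2)$, and we replace them by zero. Writing $s_\eta^2=E[q^2V_\eta]$, we obtain

$$\Omega_1^2:=\int s_\eta^2\,d\Pi\ge(1-\epsilon)^3\Omega(t)^2-O(t^2).$$

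Let $k(d\mid z)$ be the conditional density of $D$. Then

$$V_\eta(z)=\tfrac12\iint\{\eta(d)-\eta(d')\}^2\,k(d\mid z)\,k(d'\mid z)\,\mathrm dd\,\mathrm dd'.$$

Over nonconstant $\eta$, the functions $V_\eta/s_\eta^2$ are therefore equicontinuous and bounded away from zero and infinity. By Arzelà–Ascoli and the density assumption, one finite subset of $\operatorname{span}\mathcal B$, not depending on $t$, contains for each such $\eta$ a function $f_\eta$ with $\|Tf_\eta-qV_\eta/s_\eta^2\|\le\epsilon$. Consequently

$$E[rf_\eta]=E[q\,Tf_\eta]=1+O(\epsilon),\qquad s_\eta^2\,E[(Tf_\eta)^2/V_\eta]=1+O(\epsilon).$$

For each nonconstant $\eta$, apply the construction with $g=(1-K\epsilon)C_1s_\eta^2f_\eta/\Omega_1$. For a suitable $K$ this gives $\|\delta_1\|^2\le C_1^2s_\eta^2/\Omega_1^2$. For constant $\eta$, use the short model.

Since $C_1/\Omega_1\to0$, eventually $g\in\epsilon\mathcal B$ and $\|\delta_1\|_\infty=o(1)$, uniformly in $\eta$. By (13), every one of these models is admissible.

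Mix them according to $\Pi$. By (12) and Minkowski's inequality, the mixture has $C_{DZ}\le C_1$ and $\sigma_YC_Y\le(1-\epsilon)t+C_1$, which is eventually at most $t$. Its bias is at least $(1-O(\epsilon))C_1\Omega_1$. Let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 4

**Point 1.** We have $\rho=-\tau$ at $u=0$ and $\rho=1-\tau$ at $u=1$. Thus Assumption 1(b) holds, and $Q=\text{Bernoulli}(\tau)$ satisfies the moment condition in (3).

Take $Q_0=\text{Bernoulli}(\tau+\epsilon\operatorname{sgn}(r))$. The cost is $O(\epsilon^2)$ and the value is $\epsilon E|r|$. Hence zero is interior to $\Theta^*(C)$, and by Theorem 1 it is interior to $\Theta_0(C)$. A constant $A$ gives $\theta_s$.

**Point 2.** Let $\eta=h-h_s$ and $\Delta=1\{Y\le h\}-1\{Y\le h_s\}$. By (1), $M(h)=-E_0[(L-1)\rho\mid W]$, so $E_0[M(h)^2]\le C^2$. Assumption 4(c) and Jensen's inequality give $E_0[\eta^2]=O(C^{2\beta})$.

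By Assumptions 4(a) and 4(b),

$$\theta-\theta_s=E_0[q\,f(h_s\mid D,W_s)\,\eta]=E_0[q\Delta]+O(E_0[\eta^2]).$$

Restrictions (1) and (2) give $E_0[Lq\Delta]=0$. Therefore

$$|E_0[q\Delta]|\le C\|q\|_\infty\{E_0[\Delta^2]\}^{1/2}\le KC\{E_0|\eta|\}^{1/2}=O(C^{1+\beta/2}).$$

**Point 3.** Choose an integer $s\ge1$ and a number $a>1$ with $\beta=s/(s+a)$. There are no covariates.

*The distribution.* Let $Z$ be uniform on $[0,1)$, and let $D=Z+V \bmod 1$. Here $V$ is independent of $Z$ and has density $1+2\kappa\sum_{j\ge1}j^{-a}\cos(2\pi jv)$, with $\kappa>0$ small enough that this is at least $1/2$. Both $T$ and its adjoint multiply the Fourier coefficient of frequency $j\neq0$ by $\kappa|j|^{-a}$.

Let $Y=h_s(D)+U$, where $h_s$ takes values in $[1/3,2/3]$ and $U$ is independent of $(D,Z)$. Let $U$ be supported in $[-1/3,1/3]$, with a smooth distribution function $F$ satisfying $F(0)=\tau$, $F'(0)>0$ and $F''(0)<0$.

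Take $r(d)=\cos(2\pi d)$. Let $\mathcal H$ consist of the functions $h_s+\eta$ with $\eta$ periodic and $\|\eta\|_{C^s}\le R$. Choose $R$ so small that $F'>0$ and $0<F<1$ on $[-R,R]$.

Assumption 4(a) holds, and 4(b) holds with $q=\cos(2\pi Z)/(\kappa F'(0))$. For 4(c), put $\phi=F(\eta)-\tau$, so that $M(h_s+\eta)=T\phi$. We have $|\eta|\le K|\phi|$, and $\phi$ is bounded in the Sobolev space $H^s$. Hölder's inequality applied to the Fourier coefficients gives $\|\phi\|\le K\|T\phi\|^\beta\|\phi\|_{H^s}^{1-\beta}$.

*The omitted variable.* For a small constant $c_0$, set

$$k=\lceil C^{-1/(s+a)}\rceil,\qquad \epsilon=c_0k^{-s}\asymp C^\beta,\qquad b=c_0C\sqrt\epsilon,\qquad e(d)=\epsilon\{1+r(d)\}\cos(2\pi kd).$$

Below, $K$ does not depend on $c_0$ or $C$. For small $C$,

$$\|Te\|_\infty\le Kc_0C,\qquad \epsilon/K\le T|e|\le2\epsilon,\qquad E[re^2]=\epsilon^2/2.$$

Let $G(x)=F^{-1}(\tau+x)$ near zero, so that $G'(0)>0$ and $G''(0)>0$. Put $\eta_\pm=G(br\pm e)$. For small $c_0$, both functions $h_s+\eta_\pm$ lie in $\mathcal H$.

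Write $I_\pm=1\{U\le\eta_\pm(D)\}$ and $\Delta=I_+-I_-$. Then

$$E[I_\pm\mid Z]=\tau+bTr\pm Te,\qquad E[\Delta^2\mid Z]=2T|e|.$$

Define

$$\delta=\gamma_0\Delta+\gamma_1\frac{1\{U<-R\}}{F(-R)}+\gamma_2\frac{1\{U>R\}}{1-F(R)},$$

where

$$\gamma_0=-\frac{bTr}{T|e|},\qquad \gamma_1=-bTr-Te-\gamma_0E[\Delta I_+\mid Z],\qquad \gamma_2=-\gamma_1-\gamma_0E[\Delta\mid Z].$$

Since $\Delta=0$ when $|U|>R$, these choices give

$$E[\delta\mid Z]=0,\qquad E[\delta I_+\mid Z]=-bTr-Te,\qquad E[\delta\Delta\mid Z]=-2bTr.$$

Hence $E[(1\pm\delta)I_\pm\mid Z]=\tau$.

We have $|\gamma_0|\le Kb/\epsilon$ and $|\gamma_1|+|\gamma_2|\le Kc_0C$. Thus $\|\delta\|_\infty\to0$, and for small $c_0$,

$$\|\delta\|^2\le K(b^2/\epsilon+c_0^2C^2)\le C^2.$$

So $P(A=\pm1\mid O)=(1\pm\delta)/2$ defines a long model with $A$ independent of $Z$ and $C_O\le C$. By Taylor's theorem, its bias is

$$\tfrac12E[r(\eta_++\eta_-)]=\tfrac12G'(0)\,b+\tfrac14G''(0)\,\epsilon^2+o(b+\epsilon^2)\asymp C^{1+\beta/2}+C^{2\beta}.\qquad∎$$

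### A.5 Proof of Theorem 5

**Point 1.** We use the lopsided minimax theorem (Aubin and Ekeland, 1984, Chapter 6). It concerns a real function on a product of convex sets that is concave and upper semicontinuous in the first argument and convex in the second. If its upper level sets in the first argument are compact for some value of the second, then supremum and infimum can be exchanged.

On the pairs $(p,\mu)$ of $[0,1]$-valued functions with finite cost, with the weak $L^2$ topology, consider

$$\mathcal L=E[rp]+E[q(Y-\mu)]+\kappa\{C^2-E[\chi(\mu,p)]\}.$$

The cost is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Hence $\mathcal L$ is concave in $(p,\mu)$ with weakly compact upper level sets, and it is affine in $(q,\kappa)$.

The infimum of $\mathcal L$ over $(q,\kappa)$ is $E[rp]$ if (4) holds and $-\infty$ otherwise. Its supremum over $(p,\mu)$ is $\Psi(q,\kappa)$, because $\mu$ can be optimized pointwise. Theorem 2(1) completes the argument.

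**Point 2.** Condition on the training sample. The scores are i.i.d. and uniformly bounded, with variance bounded away from zero. By the Berry–Esseen theorem, $\sqrt n(\hat\theta^+-E[\hat\psi])/\hat\sigma$ is asymptotically standard normal. Both claims follow from

$$E[\hat\psi]=\Psi(\hat q,\hat\kappa)-R_n\ge\theta^+(C)-R_n.$$

**Point 3.** By (8), the part of $E[\psi\mid D,X]$ that depends on $p$ is $\phi(p)=ap+bp(1-p)$, with $a=r-e_1$ and $b=e_2/(4\hat\kappa)$. Let $p^*$ maximize $\phi$ on $[0,1]$.

The stated $\hat p$ maximizes the estimated version $\hat\phi$, so $\hat\phi(\hat p)-\hat\phi(p^*)\ge\hat b(p^*-\hat p)^2$. Therefore

$$\phi(p^*)-\phi(\hat p)\le(|a-\hat a|+|b-\hat b|)\,|p^*-\hat p|-\hat b(p^*-\hat p)^2\le\frac{(|a-\hat a|+|b-\hat b|)^2}{4\hat b}.$$

Taking expectations gives $R_n\le K(\|\hat e_1-e_1\|^2+\|\hat e_2-e_2\|^2)=o_P(n^{-1/2})$. ∎

## References

Ai, C. and X. Chen (2003): "Efficient Estimation of Models with Conditional Moment Restrictions Containing Unknown Functions," *Econometrica*, 71.

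Aubin, J.-P. and I. Ekeland (1984): *Applied Nonlinear Analysis*, Wiley.

Canay, I., A. Santos and A. Shaikh (2013): "On the Testability of Identification in Some Nonparametric Models with Endogeneity," *Econometrica*, 81.

Chen, X., V. Chernozhukov, S. Lee and W. Newey (2014): "Local Identification of Nonparametric and Semiparametric Models," *Econometrica*, 82.

Chen, X. and M. Reiss (2011): "On Rate Optimality for Ill-Posed Inverse Problems in Econometrics," *Econometric Theory*, 27.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma and V. Syrgkanis (2026): "Long Story Short: Omitted Variable Bias in Causal Machine Learning," *Review of Economics and Statistics*, forthcoming; arXiv:2112.13398.

Chernozhukov, V., G. Imbens and W. Newey (2007): "Instrumental Variable Estimation of Nonseparable Models," *Journal of Econometrics*, 139.

Christensen, T. and B. Connault (2023): "Counterfactual Sensitivity and Robustness," *Econometrica*, 91.

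Cinelli, C. and C. Hazlett (2025): "An Omitted Variable Bias Framework for Sensitivity Analysis of Instrumental Variables," *Biometrika*, 112.

Deaner, B. (2019): "Nonparametric Instrumental Variables Estimation Under Misspecification," arXiv:1901.01241.

Dorn, J., K. Guo and N. Kallus (2025): "Doubly-Valid/Doubly-Sharp Sensitivity Analysis for Causal Inference with Unmeasured Confounding," *Journal of the American Statistical Association*, 120.

Freyberger, J. (2017): "On Completeness and Consistency in Nonparametric Instrumental Variable Models," *Econometrica*, 85.

Gunsilius, F. (2021): "Nontestability of Instrument Validity under Continuous Treatments," *Biometrika*, 108.

Ji, W., L. Lei and A. Spector (2023): "Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects," arXiv:2310.08115.

Newey, W. and J. Powell (2003): "Instrumental Variable Estimation of Nonparametric Models," *Econometrica*, 71.

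Olivas-Martinez, A. and E. Tchetgen Tchetgen (2026): "Sharp Instrumental Variable Bounds under the Marginal Sensitivity Model," arXiv:2610.22513.

Picchetti, P. (2026): "Sensitivity Analysis for Instrumental Variables Under Joint Relaxations of Monotonicity and Independence," arXiv:2603.25529.

Severini, T. and G. Tripathi (2012): "Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors," *Journal of Econometrics*, 170.

Wang, L. and E. Tchetgen Tchetgen (2018): "Bounded, Efficient and Multiply Robust Estimation of Average Treatment Effects Using Instrumental Variables," *Journal of the Royal Statistical Society, Series B*, 80.

Warga, J. (1972): *Optimal Control of Differential and Functional Equations*, Academic Press.

Yen, Y.-M. (2026): "Quantifying Omitted Variable Bias in Nonlinear Instrumental Variable Estimators," arXiv:2604.03544.
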